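# The Best Handshake in Buffer-Limited Two-Hop MANETs: Asymptotically Exact Buffer Requirement and End-to-End Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the handshake-based two-hop relay scheme of Liu, Sheng, Xu, Li and Jiang, a relay refuses a packet only when its shared buffer is full. This paper asks what the best possible handshake can achieve. We consider cell-partitioned networks with $n\to\infty$ nodes, fixed node density, local-scheduling MAC and single-copy two-hop relaying. Nodes follow independent symmetric random walks that satisfy a diffusivity condition, which we verify for models ranging from arbitrarily slow walks to i.i.d. mobility. For loads bounded away from zero and saturation, we determine the least buffer size and the least mean end-to-end delay to within a factor $1+o(1)$. The lower bounds hold even for handshakes that know all past and present locations and queue states. One local rule attains both bounds. Mobility enters through a single burstiness index $I$, which equals $1$ for i.i.d. mobility and grows like $\ln n$ for the random walk. If the two relay modes each have probability $p$ and $I\to\infty$, the throughput capacity with buffer $B$ is $2pB/(2B+nI)+o(1)$, and the least delay at rate $\lambda$ is asymptotic to $nI/(2(p-\lambda))$.

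## I. Introduction

Two-hop relaying gives a mobile ad hoc network (MANET) constant per node throughput [4], but packets must be stored for a long time. With unlimited buffers, Neely and Modiano [5] found the capacity of cell-partitioned networks and a two-hop delay of order $n$ under i.i.d. mobility. El Gamal *et al.* [6] showed that the delay is $\Theta(n\log n)$ under random walks, and Kong *et al.* [10] studied its reduction by coding. Al Hanbali *et al.* [8] showed that, without a buffer limit, relay throughput depends on mobility only through the stationary distribution.

For limited buffers, Herdtner and Chong [7] gave an upper bound on the order of the throughput, and Subramanian and Fekri [9] analyzed a fixed relaying protocol by Markov chain collapsing. The closest work is that of Liu *et al.* [1], extended in [3]. In their H2HR scheme all flows share a relay buffer of $B$ packets, and a one-bit handshake reports whether it is full. They give the formulas

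$$\mu=p_{sd}+p_{sr}\frac{B}{n-2+B},\qquad \lim_{B\to\infty}\mathbb E\{T\}=\frac{n-1-\lambda}{p_{sd}+p_{sr}-\lambda}\tag{1}$$

for the throughput capacity and the end-to-end (E2E) delay, and state them for every mobility model with a uniform stationary distribution. In [2] they also optimize the ratio between source-to-relay and relay-to-destination transmissions.

These studies fix the meaning of the handshake bit. However, a relay with free space could also refuse a packet, because it already holds many packets of that flow or because the destination is far away. We ask how much buffer and delay the best such rule saves, and what information it needs. Our contributions, under the assumptions of Section II, are as follows.

- We prove a lower bound on the occupancy of a relay queue that holds for every causal handshake rule, although the contacts are correlated in time.
- We show that a local rule, which caps each flow and overbooks the shared buffer, meets this bound with negligible queuing at the sources. This gives the least buffer size and the least E2E delay, with their leading constants, at loads bounded away from zero and saturation.
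- We evaluate the answer for three mobility models. For random walks we obtain the optimal constant in the $n\log n$ delay, and find that (1) fails for large $n$. For i.i.d. mobility and linear buffers we strictly improve on the optimized throughput of [2].

Several ingredients are classical. Threshold admission goes back to Naor [11], and per-queue caps in a shared memory were studied for Poisson traffic in [12], [13]. Replacing a hard constraint by its average is Whittle's relaxation [14]. We also use level crossings [15] and the Poisson equation [16]. What is new is their combination into matching bounds for the correlated contacts of a mobile network.

Section II describes the model. Section III analyzes the relay buffers, and Section IV proves the main result. Section V gives case studies, Section VI discusses the size of the effects, and Section VII concludes.

## II. Preliminaries

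This section fixes the network model, the class of rules and the performance metrics.

### A. Basic Assumptions

**(A.i)** Time is slotted. There are $n$ nodes on a torus of $M=m^2$ cells, and $n/M\to d\in(0,\infty)$.

**(A.ii)** Each node is the source of one flow, and the destinations form a derangement of the nodes. Packets are generated at the start of slots by independent Bernoulli processes of rate $\lambda$. All queues start empty.

**(A.iii)** The network uses the local-scheduling MAC of [1], [2]. In every slot the nodes are ranked uniformly at random. In a cell with at least two nodes, the first-ranked node is the transmitter. If its destination is in the cell, it gets a source-to-destination (S-D) opportunity. Otherwise the second-ranked node is the receiver, and an independent coin makes the opportunity source-to-relay (S-R) with probability $\alpha$ and relay-to-destination (R-D) with probability $1-\alpha$. An opportunity carries at most one packet. The number $\alpha\in(0,1)$ is fixed; in [1] it is $1/2$.

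Let $p_{sd},p_{sr},p_{rd}$ be the probabilities that a given node gets each kind of opportunity as transmitter. Then $p_{sd}\le 1/M$, $p_{sr}=\alpha p_0$ and $p_{rd}=(1-\alpha)p_0$, where $p_0\to(1-e^{-d}-de^{-d})/d$.

**(A.iv)** The nodes perform independent random walks, started uniformly, with a symmetric step distribution $P$ that may depend on $n$. Write $P^j$ for the $j$-step distribution and put

$$h_j=P^{2j}(0)-\frac1M=\sum_x\Big(P^j(x)-\frac1M\Big)^2,\qquad g=\sum_{j\ge1}h_j,$$

$$a=\frac{p_{rd}}{n-2},\qquad s=aMg,\qquad I=1+2s,\qquad H=nI.\tag{2}$$

We assume that for some $w=w(n)\in(0,M]$ and constants $C,c>0$,

$$h_j\le\frac{C}{1+wj}\,e^{-cwj/M}\quad(j\ge1),\qquad wI\ge c\ln n.\tag{3}$$

We call $I$ the *burstiness index*. Roughly, $s$ is the number of extra R-D opportunities that two nodes can expect because they have just met. Condition (3) says that a walk spreads over about $wj$ cells in $j$ slots. It is verified in Section V.

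Throughout, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$, the derangement or the rule. Note that $a\asymp1/M$ and $1/w=o(I)$.

### B. Buffer Constraint and Handshake Rules

Source queues are unlimited. The $n-2$ relay queues of a node share $B=B(n)<\infty$ packet spaces. A packet travels directly or through one relay, and is never copied, coded or dropped.

A *handshake rule* decides whether each opportunity is used. It may be randomized, and it may depend on the entire history $\mathcal F_t$ of locations, MAC outcomes, arrivals and decisions up to the present slot $t$. H2HR is the rule that uses every opportunity it can.

### C. Definitions

**Supported rate.** A rule supports $\lambda$ if the expected number of packets in the network has a finite upper time average.

**E2E delay.** In accordance with Little's law, $\mathbb E\{T\}$ is that upper time average divided by $n\lambda$.

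**Throughput capacity.** $\mu^*(B)$ is the supremum of the rates supported by handshake rules with buffer size $B$.

**Occupancy function.** Put $\gamma=p_{rd}/p_{sr}$, $q_{\max}=\min\{1,1/\gamma\}$, and

$$r=\frac{1+2s}{\gamma+2s},\qquad z_k=\frac{1+r+\dots+r^{k-1}}{\gamma+2s},\qquad q_k=\frac{z_k}{1+z_k},$$

with $z_0=0$. For $0\le q<q_{\max}$ define

$$\Psi(q)=sq+\sum_{k\ge0}\big(q-(1-q)z_k\big)^+.\tag{4}$$

This function is convex and $\Psi(0)=0$. On $[q_K,q_{K+1}]$ it equals the increasing affine function

$$\Psi_K(q)=sq+\sum_{k=0}^K\big(q-(1-q)z_k\big).$$

We record its scale. If $r\ge1$, then $z_k\ge k/(\gamma+2s)$. If $r<1$, then $1/(1+\dots+r^{k-1})\le1-r+1/k$. In both cases

$$1/q_k\le 1/q_{\max}+(\gamma+2s)/k.$$

So for $q\le(1-\eta)q_{\max}$ with $\eta>0$ fixed, only $O(I)$ terms of (4) are positive. Since $r=1+O(1/I)$, we have $r^k=O(1)$ and $z_k=O(1)$ for $k=O(I)$. Hence the slopes of $\Psi$ on this range lie between $I/2$ and $O(I)$.

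## III. Relay Buffer Analysis

We first estimate how much a contact reveals about later contacts. We then determine the tradeoff between throughput and occupancy for one queue, and finally describe the optimal rule.

### A. Memory of the Contact Process

Fix a flow from $\mathbf S$ to $\mathbf D$ and a relay $\mathbf R$. Let $U_t$ indicate an S-R opportunity from $\mathbf S$ to $\mathbf R$ in slot $t$, and let $V_t$ indicate an R-D opportunity from $\mathbf R$ to $\mathbf D$. Then $U_tV_t=0$ and $\gamma\,\mathbb EU_t=\mathbb EV_t=a$. Define

$$u_t=\sum_{j\ge1}\big(\gamma\,\mathbb E[U_{t+j}\mid\mathcal F_t]-a\big),\qquad v_t=\sum_{j\ge1}\big(\mathbb E[V_{t+j}\mid\mathcal F_t]-a\big).$$

These are functions of the locations in slot $t$, and they satisfy

$$\mathbb E[u_t+\gamma U_t\mid\mathcal F_{t-1}]=u_{t-1}+a,\qquad \mathbb E[v_t+V_t\mid\mathcal F_{t-1}]=v_{t-1}+a.\tag{5}$$

**Lemma 1.** We have $\mathbb E|u_t|+\mathbb E|v_t|\le C/w$ and

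$$\mathbb E\big[U_t(|u_t-s|+|v_t|)\big]+\mathbb E\big[V_t(|v_t-s|+|u_t|)\big]\le Ca/w.$$

*Proof.* See Appendix A. ∎

These bounds are on absolute values, so they remain valid on whichever opportunities a rule chooses to use.

### B. Level Crossings of a Relay Queue

Let $Q_t\in\{0,\dots,K\}$ be any adapted process with $Q_t-Q_{t-1}\in\{0,U_t,-V_t\}$. A *counter with cap $K$* is the special case

$$Q_t=\min\{K,\,(Q_{t-1}+U_t-V_t)^+\}.$$

For a horizon $N$, write $\langle Y\rangle=N^{-1}\sum_{t=1}^N\mathbb EY_t$. Let $\bar Q=\langle Q_{t-1}\rangle$, and let $a\theta=\langle\mathbf 1\{Q_t<Q_{t-1}\}\rangle$ be the departure rate. Put

$$\mathcal E=\frac1w+\frac{K(K+I)}{aN}.$$

**Lemma 2.** Fix a constant $A$.

(a) For every such process and every integer $0\le K_0\le\min\{K,AI\}$, we have $\bar Q\ge\Psi_{K_0}(\theta)-C\mathcal E$.

(b) For a counter with cap $K\le AI$ and any initial value, $\theta=q_K+O(\mathcal E/I)$ and $\bar Q=\Psi(q_K)+O(\mathcal E)$.

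The constants may depend on $A$.

*Proof.* For $1\le k\le K$ let $J_t=\mathbf 1\{Q_t\ge k\}$ and $\pi_k=\langle J_{t-1}\rangle$. Let $a\ell_k$ be the average rate of steps from $k$ to $k-1$. Put $L_k=\ell_1+\dots+\ell_k$, so that $L_0=0$ and $L_K=\theta$. The rate of steps from $k-1$ to $k$ differs from $a\ell_k$ by at most $1/N$.

Multiply the second identity in (5) by $J_{t-1}$ and the first by $1-J_{t-1}$. Summation by parts gives

$$a\pi_k=\langle V_tJ_{t-1}\rangle+\langle(J_{t-1}-J_t)v_t\rangle+O\big(\tfrac1{wN}\big),$$

$$a(1-\pi_k)=\gamma\langle U_t(1-J_{t-1})\rangle+\langle(J_t-J_{t-1})u_t\rangle+O\big(\tfrac1{wN}\big).$$

Replace $(u_t,v_t)$ by $(s,0)$ at upward steps and by $(0,s)$ at downward steps. Each step crosses only one level. By Lemma 1, the resulting error, summed in absolute value over all $k$, is $O(a/w)$.

Every departure from a level $\ge k$ is counted by $V_tJ_{t-1}$. Every upward step into a level $\le k$ is counted by $U_t(1-J_{t-1})$. Therefore

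$$\pi_k\ge\theta-L_{k-1}+s\ell_k+e_k,\qquad 1-\pi_k\ge\gamma L_k+s\ell_k+e_k',\tag{6}$$

where $\sum_{k\le K}(|e_k|+|e_k'|)\le C\mathcal E$. A counter uses all the opportunities just counted, so for a counter both relations are equalities.

Adding them gives

$$L_k\le rL_{k-1}+\frac{1-\theta-e_k-e_k'}{\gamma+2s}.$$

Since $r^k=O(1)$ for $k\le AI$, iteration yields

$$L_k\le(1-\theta)z_k+O(\mathcal E/I),\qquad k\le\min\{K,AI\}.\tag{7}$$

Summing the first relation in (6) gives

$$\bar Q\ge s\theta+\sum_{k=0}^{K}(\theta-L_k)+O(\mathcal E).\tag{8}$$

All terms $\theta-L_k$ are nonnegative. Dropping those with $k>K_0$ and applying (7) to the others proves (a).

For a counter, (7) and (8) are equalities. Taking $k=K$ in (7) gives $\theta=q_K+O(\mathcal E/I)$. Then (8) gives $\bar Q=\Psi_K(\theta)+O(\mathcal E)=\Psi(q_K)+O(\mathcal E)$, because $\Psi_K$ has slope $O(I)$. ∎

### C. The Cap Rule

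Given a target $q'<q_{\max}$, write $q'=(1-f)q_K+fq_{K+1}$ with $0\le f<1$. Relay $i$ gives the flow of source $j$ the cap $K+1$ if $(i-j)\bmod n<fn$, and the cap $K$ otherwise. Thus every relay, and every flow, has a fraction $f+O(1/n)$ of larger caps.

**Algorithm 1 (cap rule).** Each relay keeps one counter per flow, initially zero.

1. At an S-D opportunity, the source sends a packet if it has one.
2. At an S-R opportunity, the relay refuses if the flow's counter is at its cap. Otherwise it increases the counter, and it accepts a packet if the source has one and the buffer has room.
3. At an R-D opportunity, the relay delivers a packet if it has one, and decreases the counter if it is positive.

The counter is updated even when no packet moves. Hence it is a counter in the sense of Lemma 2, and it always bounds the real queue from above.

Two counters with the same cap and inputs stay ordered, and their gap never grows. The gap shrinks whenever exactly one of them moves. Consequently, changing the input of one slot changes every later value by at most 2 and the number of increases by at most 3. This lets us apply the next lemma to sums of counters.

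**Lemma 3.** Let $N=O(H)$.

(a) The number of slots among $1,\dots,N$ in which two given nodes share a cell has second moment $O(I^2)$.

(b) Tag at most two nodes, and let $\omega_t$ list the opportunities of slot $t$ in which they take part. Suppose that $\phi(\omega_1,\dots,\omega_N)$ changes by $O(1)$ when one argument changes. Then $\operatorname{Var}\phi=o(H^2)$.

*Proof.* See Appendix B. ∎

## IV. Delay Analysis

A rule that refuses packets might only move the waiting from the relays to the sources. We first show that the cap rule does not, and then prove the main result.

### A. Queuing at the Source

**Lemma 4.** Fix $\eta,\delta>0$, and use the cap rule with a target $q'\le(1-\eta)q_{\max}$. Suppose that

$$\lambda\le p_{rd}q'-2\delta,\qquad B\ge n\Psi(q')+2\delta H.$$

Then the expected length of each source queue has upper time average $o(H)$, uniformly over the sources.

*Proof.* See Appendix C. ∎

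### B. Least Buffer and Least End-to-End Delay

**Theorem 1 (Main result).** Assume (A.i)–(A.iv), and fix $\eta>0$. Suppose that

$$\eta\le\frac{\lambda}{\min\{p_{sr},p_{rd}\}}\le1-\eta,$$

and put $B^*=n\Psi(\lambda/p_{rd})$.

(i) Every handshake rule that supports a rate at least $\lambda$ has $B\ge(1-o(1))B^*$. Every rule that supports $\lambda$ has $\mathbb E\{T\}\ge(1-o(1))B^*/\lambda$, however large $B$ is.

(ii) For each fixed $\varepsilon>0$ and all large $n$, there is a cap rule that supports $\lambda$ with any $B\ge(1+\varepsilon)B^*$ and has $\mathbb E\{T\}\le(1+\varepsilon)B^*/\lambda$.

*Proof.* Put $q=\lambda/p_{rd}$, which lies in $[\eta q_{\max},(1-\eta)q_{\max}]$. The slope bounds on $\Psi$ give $B^*\asymp H$.

(i) Choose $K_0=O(I)$ with $q\in[q_{K_0},q_{K_0+1}]$. For fixed $n$, let $N\to\infty$ along horizons at which the expected backlog is $o(N)$. Such horizons exist because the rate is supported.

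Direct transmissions carry at most $np_{sd}$ packets per slot on average. Hence the mean of $\theta$ over the $n(n-2)$ relay queues has lower limit at least

$$(\lambda-p_{sd})/p_{rd}=q-O(1/n).$$

Apply Lemma 2(a) to each queue with $K=\max\{B,K_0\}$. Here $\mathcal E\to1/w=o(I)$. Since $\Psi_{K_0}$ is affine and increasing, the average number of packets in a relay buffer is at least

$$(n-2)\big[\Psi_{K_0}(q-O(1/n))-o(I)\big]=(1-o(1))B^*.$$

This average is at most $B$. When the rate is $\lambda$, it is also at most $\lambda\,\mathbb E\{T\}$.

(ii) Take $q'=q+\delta'$. By the slope bounds, the constant $\delta'>0$ can be chosen so that $q'\le(1-\eta/2)q_{\max}$ and $n\Psi(q')\le(1+\varepsilon/2)B^*$. Lemma 4 then applies with a small constant $\delta$, so each source holds $o(H)$ packets on average.

The relay queues are bounded by their counters. By Lemma 2(b) with $N\to\infty$, and the linearity of $\Psi$ between $q_K$ and $q_{K+1}$, a relay holds at most $n\Psi(q')+o(H)$ packets on average. Adding the two terms and dividing by $\lambda$ completes the proof. ∎

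**Remark 1.** The cap rule uses no location information, while the converse allows all of it. In the range of Theorem 1, knowing where the destinations are therefore improves neither buffer size nor delay to first order.

**Corollary 1.** Assume (A.i)–(A.iv). For every $B=B(n)$,

$$\mu^*(B)=p_{rd}\,\bar q+o(1),\qquad \bar q=\sup\{q<q_{\max}:n\Psi(q)\le B\}.$$

Now let $\alpha=1/2$ and $p=p_{sr}=p_{rd}$. If $I\to\infty$ or $2B/n$ is an integer, then

$$\mu^*(B)=p\,\frac{B}{B+nI/2}+o(1).\tag{9}$$

If $I\to\infty$ or $\lambda/p=k/(k+I)$ for an integer $k$, then the least delay in Theorem 1 is

$$(1+o(1))\,\frac{nI/2}{p-\lambda}.\tag{10}$$

*Proof.* By convexity, $\Psi(q)/q$ is nondecreasing. Fix $\eta>0$. If $\bar q\ge2\eta$, then $n\Psi(\bar q-\eta)\le(1-\eta)B$, so Theorem 1(ii) supports the rate $p_{rd}(\bar q-\eta)$. If $\bar q\le q_{\max}-2\eta$, then $n\Psi(\bar q+\eta)\ge(1+\eta)B$, so Theorem 1(i) excludes all rates from $p_{rd}(\bar q+\eta)$ upward. The remaining cases follow from $0\le\mu^*\le p_{sd}+p_{rd}q_{\max}$.

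For $\alpha=1/2$ we have $z_k=k/I$, $q_k=k/(k+I)$ and $\Psi(q_k)=k/2$. Thus $\Psi$ interpolates $Iq/(2(1-q))$ at points whose spacing is at most $1/I$ in $q$ and $1/2$ in value. This gives (9) and (10). ∎

**Remark 2.** To leading order, (9) and (10) are the formulas (1) with $n$ replaced by $nI/2$. For $\alpha=1/2$ the caps at a relay add up to about $2B^*$, so the optimal rule promises each buffer space twice.

## V. Case Studies

To apply Theorem 1 to a mobility model, one verifies (3) and computes $g$. We do this for three models.

### A. I.i.d. Mobility

Here $h_j=0$ and $I=1$, and (3) holds with $w=M$. Take $\alpha=1/2$ and $\lambda/p=k/(k+1)$ for a fixed integer $k\ge1$. The best handshake then needs asymptotically half the buffer that (1) requires, and it has half the delay in (1).

Tuning $\alpha$ also helps H2HR. With $\varrho=\alpha/(1-\alpha)$ and $\mathrm C_i=\binom{n-3+i}{i}$, the throughput formula of [2, Theorem 2] is

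$$p_{sd}+p_{sr}\Big(1-\mathrm C_B\varrho^B\Big/\sum_{i\le B}\mathrm C_i\varrho^i\Big).$$

Let $B/n\to\beta\in(0,\infty)$. The ratios $\mathrm C_{i-1}/\mathrm C_i$ increase with $i$ and tend to $\beta/(1+\beta)$ near $i=B$. So the formula equals

$$p_0\min\{\alpha,(1-\alpha)\beta/(1+\beta)\}+o(1),$$

whose main term has maximum $p_0\beta/(1+2\beta)$ over $\alpha$.

**Corollary 2.** Under i.i.d. mobility with $B/n\to\beta\in(0,\infty)$, there is an $\alpha$ for which $\lim\mu^*(B)/p_0>\beta/(1+2\beta)$.

*Proof.* For $s=0$ we have $z_k=\varrho+\dots+\varrho^k$. For $\varrho<1$ bounded away from 1, this gives

$$q_K=\varrho-O(\varrho^K),\qquad \Psi(q_K)=\frac{\varrho}{1-\varrho}-\frac{(K+1)\varrho^{K+1}}{1-\varrho^{K+1}}.$$

Put $\varrho_*=\beta/(1+\beta)$. For large $K$, continuity gives $\varrho_K\to\varrho_*$ with $\Psi(q_K)=\beta$. The second formula shows that $\varrho_K-\varrho_*\ge cK\varrho_K^K$. By Corollary 1,

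$$\lim\frac{\mu^*(B)}{p_0}=\frac{q_K}{1+\varrho_K}\ge\frac{\varrho_*}{1+\varrho_*}+(cK-C)\varrho_K^K.$$

For a large fixed $K$ this exceeds $\varrho_*/(1+\varrho_*)=\beta/(1+2\beta)$. ∎

For example, at $\beta=1/4$ the choice $\alpha=1/4$, $K=1$ gives $3p_0/16$, compared with $p_0/6$.

### B. Random Walks of Any Speed

In the *slow walk*, a node stays put with probability $1-\nu$. Otherwise it chooses uniformly among its own cell and the eight adjacent cells. Any $\nu=\nu(n)\in(0,1]$ is allowed, and $\nu=1$ is the random walk model of [2].

In the *jump model*, a node chooses uniformly from the $b\times b$ square centered at its cell. Any odd $b=b(n)$ with $3\le b\le m$ is allowed.

**Lemma 5.** The slow walk satisfies (3) with $w=\nu$, and the jump model satisfies it with $w=b^2$. Respectively,

$$g=\frac{3\ln M+O(1)}{8\pi\nu},\qquad g=\frac{3\ln(M/b^2)+O(1)}{\pi(b^2-1)}.$$

*Proof.* See Appendix D. ∎

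For the slow walk $I\to\infty$, so Theorem 1 and Corollary 1 give the following.

**Corollary 3.** For the slow walk with $\alpha=1/2$, put $\tau=\frac{3}{8\pi\nu}m^2\ln n$. Then

$$\mu^*(B)=\frac{pB}{B+p\tau}+o(1).$$

At a fixed load $\rho=\lambda/p\in(0,1)$, the least buffer is asymptotic to $\lambda\tau/(1-\rho)$, and the least E2E delay is asymptotic to $\tau/(1-\rho)$.

In particular, with $B=\beta n$ every handshake rule, including H2HR, has vanishing throughput. Formula (1) predicts the positive value $p\beta/(1+\beta)+o(1)$. So the mobility independence stated in [1] does not hold for large networks.

For the jump model, Lemma 5 gives

$$I\sim1+\frac{6p_{rd}\ln n}{\pi d\,(b^2-1)}.$$

Thus $I\to1$ exactly when $b/\sqrt{\ln n}\to\infty$. Jumps of only slightly more than $\sqrt{\ln n}$ cells already give the optimal buffer size and delay of i.i.d. mobility.

## VI. Performance Discussion

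The numbers in this section are evaluations of the formulas; no simulation is reported. We take $\alpha=1/2$.

The network $n=32$, $m=4$ is simulated in [1]. For the walk with $\nu=1$, the squared nontrivial eigenvalues are $1/9$ (six times) and $1/81$ (nine times). Hence $g=(6/8+9/80)/16\approx0.054$ and $I\approx1.008$. This is consistent with the agreement observed there between random walk and i.i.d. mobility.

For $d=2$ we have $p\to0.1485$, and the slow walk has $I\approx1+0.018\,\nu^{-1}\ln n$. The mobility effect is therefore slight at practical sizes if nodes change cells in almost every slot. It is substantial if a node stays in a cell for many slots. For $\nu=0.01$ and $n=10^4$, the expression is about 17.

## VII. Conclusion

For single-copy two-hop relaying under the local-scheduling MAC and diffusive mobility, the function $\Psi$ determines both the least buffer size and the least E2E delay over all causal handshakes. A local cap rule attains both to first order, and mobility matters only through the index $I$.

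The results do not cover loads that tend to zero or to saturation. In particular, the error in Corollary 1 is additive, so it does not give the leading term of the vanishing throughput when $B=o(nI)$. We also have not determined the exact throughput of H2HR itself under random walks.

## Appendix A: Proof of Lemma 1

Write $X_i$ for the location of node $i$ in slot $t$, and put $G(y)=\sum_{j\ge1}(P^{2j}(y)-1/M)$, so that $G(0)=g$. Condition (3) gives

$$\sum_jh_j^{3/2}\le C/w,\qquad\sum_j\sqrt{h_j}\le Cm/w.\tag{11}$$

For a uniform cell $Y$, the Cauchy–Schwarz inequality then gives

$$\mathbb E|G(Y)|\le\sum_j\sqrt{h_{2j}/M}\le C/w.\tag{12}$$

Conditioning on the cell in which $\mathbf R$ and $\mathbf D$ meet, we have

$$\mathbb E[V_{t+j}\mid\mathcal F_t]=\sum_xP^j(x-X_{\mathbf R})\,P^j(x-X_{\mathbf D})\,\chi_j(x).$$

Here $\chi_j(x)$ is the conditional probability that the MAC grants the opportunity, given that both nodes are at $x$ in slot $t+j$. It is the mean of a $[0,1]$-valued function of the independent events that the other nodes are at $x$. So it is affine in each parameter $P^j(x-X_i)$, with partial derivatives bounded by 1 in absolute value. When all parameters equal $1/M$, its value is $aM$.

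Condition on $X_{\mathbf R},X_{\mathbf S},X_{\mathbf D}$. Replacing the parameter of $\mathbf S$ by $1/M$ changes $\chi_j(x)$ by at most $\sqrt{h_j}$. The remaining $n-3$ parameters are independent, with mean $1/M$ and variance $h_j/M$.

We use the Efron–Stein inequality [17]: the variance of a function of independent variables is at most the sum, over the variables, of its expected conditional variance given all the others. It shows that the modified $\chi_j(x)$, whose mean is $aM$, has variance at most $nh_j/M$. Hence

$$\mathbb E\big[|\chi_j(x)-aM|\ \big|\ X_{\mathbf R},X_{\mathbf S},X_{\mathbf D}\big]\le C\sqrt{h_j}.$$

The weights in the sum over $x$ add up to $P^{2j}(X_{\mathbf R}-X_{\mathbf D})\le h_j+1/M$. By (11),

$$\mathbb E\big[|v_t-aM\,G(X_{\mathbf R}-X_{\mathbf D})|\ \big|\ X_{\mathbf R},X_{\mathbf S},X_{\mathbf D}\big]\le C/w.\tag{13}$$

Now (12) and (13) give $\mathbb E|v_t|\le C/w$.

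The event $V_t=1$ implies $X_{\mathbf R}=X_{\mathbf D}$, which has probability $1/M\asymp a$. On that event $aM\,G=s$, so $\mathbb E[V_t|v_t-s|]\le Ca/w$.

The event $U_t=1$ implies $X_{\mathbf R}=X_{\mathbf S}$. Given the latter, $X_{\mathbf R}-X_{\mathbf D}$ is still uniform, so $\mathbb E[U_t|v_t|]\le Ca/w$.

The proof for $u_t$ is the same, with $\mathbf S$ and $\mathbf D$ exchanged and the constant factor $\gamma$ included. ∎

## Appendix B: Proof of Lemma 3

(a) The difference of two walks has step distribution $P^2$. So the second moment is at most

$$\frac NM\Big(1+2\sum_{j\le N}P^{2j}(0)\Big)\le\frac NM\Big(1+2g+\frac{2N}M\Big)=O(I^2).$$

(b) Apply the Efron–Stein inequality to the $n$ trajectories and the $N$ slotwise collections of MAC ranks and coins. The MAC variables contribute $O(N)$.

Resampling an untagged trajectory changes $\omega_t$ only when its old or new version shares a cell with a tagged node. By (a), these trajectories contribute $O(nI^2)$ in total.

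For a tagged trajectory we use the usual blocking argument for Markov chains, as in [18]. With everything else fixed, $\phi$ changes by $O(1)$ when one location of this trajectory changes. After $j$ steps, a walk is within total variation distance $\frac12\sqrt{Mh_j}$ of uniform. By (3), this is at most $1/4$ for some $j=t_*=O(M/w)$.

Two walks from arbitrary cells can therefore be coupled to coalesce with probability at least $1/2$ in each block of $t_*$ slots. They then differ in $O(t_*)$ slots in expectation. Revealing the trajectory block by block gives a Doob martingale with at most $N/t_*+1$ increments, each of size $O(t_*)$. The conditional variance is thus $O(Nt_*+t_*^2)$.

By (3), $t_*=O(H/\ln n)$. All contributions are therefore $o(H^2)$. ∎

## Appendix C: Proof of Lemma 4

Fix a flow. All caps are $O(I)$. We first study one time window and then join windows together.

*Step 1: auxiliary counters.* Start a window at time 0 with independent uniform locations. Run auxiliary counters with the real opportunities as inputs, each started at its cap. They dominate the real counters, whatever values those have at time 0.

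Call a slot *open* if an auxiliary counter of the flow increases, at a relay whose auxiliary counters summed to less than $B$ before the slot. In an open slot the source sends a packet if it has one.

A counter started at its cap at time 0 lies below one started at its cap at time 1. By stationarity, the mean of an auxiliary counter is therefore nonincreasing in $t$, and its probability of increasing is nondecreasing in $t$.

Apply Lemma 2(b) with horizon $N_0=\lceil\Lambda_0H\rceil$. Then $\mathcal E/I=O(1/\Lambda_0)+o(1)$, and the rates of increase and decrease of a counter differ by $O(a/\Lambda_0)$. Choose the constant $\Lambda_0$ large. For all large $n$ and all $t\ge N_0$, it follows that:

- an auxiliary counter of the flow increases in slot $t$ with probability at least $\lambda+\delta$;
- the auxiliary counters of each relay have expected sum at most $B-\delta H$.

*Step 2: one window.* Fix $\Lambda>\Lambda_0$ and $\zeta\in(0,1)$, and put $N=\lceil\Lambda H\rceil$. Lemma 3(b) applies to the sum of the auxiliary counters of a relay, with that relay tagged. It also applies to the cumulative number of increases for the flow, with its source and destination tagged.

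Both processes change by at most one per slot. Apply Chebyshev's inequality on a time grid whose spacing is an arbitrarily small fixed multiple of $H$. It shows that the maximal deviation of each process from its mean on $[0,N]$ is $o(H)$ in probability. The same holds for the cumulative packet arrivals.

In particular, the sum at a given relay reaches $B$ during $[N_0,N]$ with probability $o(1)$. By Lemma 3(a) and the Cauchy–Schwarz inequality, the expected number of meetings between this relay and the source on that event is $o(I)$. Summing over relays, the expected number of increases in $(N_0,N]$ that are not open is $o(H)$.

So with probability $1-o(1)$ the window is *good*, meaning that every interval $\mathcal J\subseteq(N_0,N]$ satisfies

$$\#\{\text{open slots in }\mathcal J\}-\#\{\text{arrivals in }\mathcal J\}\ge\delta|\mathcal J|-\zeta H.\tag{14}$$

This event depends only on the locations, MAC outcomes and arrivals in the window.

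*Step 3: successive windows.* Let $N_1=\lceil C(M/w)\ln n\rceil$ with $C$ large. By (3), $N_1=O(H)$ and $n\sqrt{Mh_{N_1}}=o(1)$. Thus $N_1$ slots bring the joint locations within total variation distance $o(1)$ of uniform, from any starting configuration.

Divide time into frames of length $F=N_1+N$, each consisting of $N_1$ slots followed by a window. Given the past, each frame has a good window with probability $1-o(1)$.

Put $\Gamma=N_1+N_0$, which is $O(H)$ with a constant independent of $\Lambda$. Let $Z_j$ be the source backlog at the start of frame $j$. In a good frame, Lindley's recursion and (14) bound the backlog at time $\Gamma+t$ of the frame by

$$(Z_j+\Gamma-\delta t)^++\zeta H.\tag{15}$$

Set $Y_j=(Z_j-\zeta H)^+/F$. If $\Lambda$ is large, a good frame gives $Y_{j+1}\le(Y_j-\delta/2)^+$. Every frame gives $Y_{j+1}\le Y_j+1$. Consequently

$$\mathbb E[e^{Y_{j+1}}-1]\le\big(e^{-\delta/2}+o(1)\big)\,\mathbb E[e^{Y_j}-1]+o(1).$$

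Since the queue starts empty, $\sup_j\mathbb EY_j=o(1)$.

By (15), the backlog averaged over a good frame is at most $FY_j+\zeta H+O(H^2/F)$. In any frame it is at most $FY_j+\zeta H+F$. The expected backlog therefore has upper time average at most

$$\big(\zeta+C/\Lambda+o(1)\big)H,$$

with $C$ independent of $\zeta$ and $\Lambda$. The rule does not depend on $\zeta$ or $\Lambda$. Letting $n\to\infty$, and then $\zeta\to0$ and $\Lambda\to\infty$, proves the lemma. ∎

## Appendix D: Proof of Lemma 5

Index the Fourier coefficients of $P$ by integer vectors $\xi\in(-m/2,m/2]^2$. Then

$$h_j=\frac1M\sum_{\xi\ne0}\hat P(\xi)^{2j},\qquad g=\frac1M\sum_{\xi\ne0}\frac{\hat P(\xi)^2}{1-\hat P(\xi)^2}.$$

We use $\sum_{0<|\xi|^2\le y}|\xi|^{-2}=\pi\ln y+O(1)$ for $y\ge1$.

*Jump model.* Put $y=M/b^2$. We have $\hat P(\xi)=\psi(\xi_1)\psi(\xi_2)$, where

$$\psi(k)=\frac1b\sum_{|i|\le(b-1)/2}\cos\frac{2\pi ik}{m}=\frac{\sin(\pi bk/m)}{b\sin(\pi k/m)}.$$

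For $k^2\le y$ these expressions give $0\le\psi(k)\le1-ck^2/y$. For $k^2>y$ they give $\psi(k)^2\le y/(4k^2)$. So $\psi(k)^2\le(1+ck^2/y)^{-1}$ for all $k$. Comparison with an integral yields

$$E_j:=\sum_{k\ne0}\psi(k)^{2j}\le2(1+c/y)^{-j/4}\int_0^\infty(1+cx^2/y)^{-3j/4}dx\le C\sqrt{y/j}\;e^{-cj/y}.$$

Hence $h_j=(2E_j+E_j^2)/M\le C(b^2j)^{-1}e^{-cj/y}$, which is the first part of (3).

For $0<|\xi|^2\le y$, we have $1-\hat P^2\ge c|\xi|^2/y$. Taylor expansion then gives

$$\frac{\hat P^2}{1-\hat P^2}=\frac{3M}{\pi^2(b^2-1)|\xi|^2}+O(1).$$

For $|\xi|^2>y$ we have $1-\hat P^2\ge c$, so these terms contribute at most $CP^2(0)=C/b^2$ to $g$. Summation gives the stated value of $g$. It also gives

$$b^2I\ge\max\{b^2,\ c\ln(M/b^2)-C\}\ge c'\ln n$$

for a constant $c'>0$, which is the second part of (3).

*Slow walk.* Here $\hat P=1-\nu(1-\psi(\xi_1)\psi(\xi_2))$, with $b=3$ in $\psi$. We have $-1/3\le\hat P\le1-c\nu|\xi|^2/M$, and so $|\hat P|\le e^{-c\nu|\xi|^2/M}$. Summation gives $h_j\le C(\nu j)^{-1}e^{-c\nu j/M}$. Together with $h_j\le1$, this is the first part of (3).

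For all $\xi\ne0$, Taylor expansion and the bound $1-\hat P^2\ge c\nu|\xi|^2/M$ give

$$\frac{\hat P^2}{1-\hat P^2}=\frac{3M}{8\pi^2\nu|\xi|^2}+O(1/\nu).$$

Summation gives the stated value of $g$, and hence $\nu I\ge c\ln n$. ∎
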